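# Exponential Accuracy and the Recovery of Initial Data for the Burgers Equation with Vanishing Viscosity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study how accurately the final state of the viscous Burgers equation must be matched in order to identify its initial datum when the viscosity $\nu$ is small. For $\nu>0$ the final state determines the initial one, whereas for $\nu=0$ a shock erases part of this information. We show that, for uniformly bounded data, the transition occurs at errors of order $\exp(-\mathrm{const}/\nu)$, and we describe it by explicit formulas. When the target is a viscous shock whose end states lie strictly inside the admissible range, we compute the weak limit of the exponentially small sublevel sets of the cost functional. For arbitrary data with a common bound and a common bounded support, we obtain a backward stability estimate in a weak norm, which is sharp in the limit of small viscosity and large support.

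Fix $T>0$ and $C>0$, and denote by $S^\nu_t u^0$ the bounded solution at time $t$ of

$$\begin{cases}\partial_t u-\nu u_{xx}+\partial_x\left(\frac{u^2}{2}\right)=0, & \text{in } \mathbb R\times(0,T),\\ u(x,0)=u^0(x), & x\in\mathbb R.\end{cases}\tag{1.1}$$

We use two classes of initial data,

$$\mathcal B=\{f\in L^\infty(\mathbb R):\ \|f\|_\infty\le C\},\qquad \mathcal U_{ad}=\{f\in\mathcal B:\ \operatorname{supp} f\subset K\},$$

where $K$ is a bounded interval.

Castro, Palacios and Zuazua [CaPa10] studied the minimization of

$$J_\nu(u^0)=\int_{\mathbb R}|S^\nu_Tu^0-u^d|^2\,dx.\tag{1.2}$$

For a fixed target $u^d\in L^2(\mathbb R)$, they proved that weak accumulation points of the minimizers in $\mathcal U_{ad}$ minimize the inviscid functional. They also adapted the alternating descent method of [CaPa08] to (1.1). In their tests the target is $u^d=w_\nu(\cdot,T)$, where $w_\nu$ is a traveling wave joining two states $u_->u_+$:

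$$w_\nu(x,t)=\bar u-a\tanh\frac{a(x-\bar ut)}{2\nu},\qquad a=\frac{u_--u_+}{2},\quad \bar u=\frac{u_-+u_+}{2}.\tag{1.3}$$

For this target $J_\nu$ vanishes only at $w_\nu(\cdot,0)$. The limiting shock $w(x,t)=\bar u-a\operatorname{sgn}(x-\bar ut)$, however, is reached at time $T$ from an infinite-dimensional set of inviscid data.

A descent method is stopped when $J_\nu$ is small, not when it is zero. We therefore ask: *which initial data are compatible with a given small value of $J_\nu$, as $\nu\to0$?*

The answer involves two functions of a parameter $\lambda\ge0$:

$$L(\lambda)=\int_{\sqrt{2\lambda}}^\infty\frac{\xi}{\sinh(\pi\xi/2)}\,d\xi,\qquad \Omega(\lambda)=\int_{\sqrt{2\lambda}}^\infty\frac{\xi^2/2-\lambda}{\cosh(\pi\xi/2)}\,d\xi.\tag{1.4}$$

They are positive, continuous and decreasing, with $L(0)=1$ and $\Omega(0)=1/2$. As $\lambda\to\infty$,

$$\Omega(\lambda)\sim\frac2\pi L(\lambda)\sim\frac{8}{\pi^2}\sqrt{2\lambda}\;e^{-\pi\sqrt{\lambda/2}}.\tag{1.5}$$

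Our first result concerns any two data in $\mathcal U_{ad}$. If the squared $L^2$ distance between their final states is at most $e^{-\lambda C^2T/\nu}$, with $\lambda>0$ fixed, then their primitives differ by at most $C^2T\,\Omega(\lambda)+o(1)$ as $\nu\to0$. No smaller constant works for all intervals $K$.

Our second result concerns the target (1.3), with $|u_\pm|<C$. We determine all the weak limits of data in $\mathcal B$ satisfying $J_\nu\le e^{-\lambda a^2T/\nu}$. They coincide with the shock for $|x|>aTL(\lambda)$. In the remaining interval they are constrained only by the bound $C$, by their mass, and by an explicit lower bound on their primitive. Thus no finite $\lambda$ identifies the initial datum. It also follows that this accuracy identifies the limiting solution at time $t$ exactly when $t\ge2\Omega(\lambda)T$.

The two extreme regimes have been studied before. For $\nu=0$, the data leading to a given profile were characterized by Colombo and Perrollaz [CoPe20]; see also [GoZu17], [EsZu20] and [LiZu22]. Their set, for a single shock, is the case $\lambda=0$ of our formulas. For fixed $\nu>0$, backward stability estimates of Hölder type were obtained by logarithmic convexity in [Ca77] and [HaDu15]. These degenerate at $t=0$ and do not describe the limit $\nu\to0$. To our knowledge, neither the sharp modulus nor the limit sets in the intermediate regime were known.

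Complex analysis has been used for a different vanishing viscosity problem, the cost of boundary null controls (see [CoGu05], [Gl10] and, near a Burgers shock, [La24]). Here we combine the Hopf–Cole transformation with two classical ideas from approximation theory. One is to test a positive measure against a square, as in the Chebyshev–Markov–Stieltjes inequalities [Fr71]. The other is the principle of Mhaskar and Saff [MhSa85] that a weighted norm lives on a set determined by a problem of potential theory.

Section 2 fixes the notation and introduces the harmonic function behind (1.4). In Section 3 we prove the stability estimate. In Section 4 we compute the limit of the sublevel sets for the traveling wave. In Section 5 we deduce the optimality of the stability estimate and find the time back to which a viscous shock can be traced.

## 2 Preliminaries

In this section we normalize the problem and solve an auxiliary Dirichlet problem.

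### 2.1 Scaling and the Hopf–Cole Transformation

Given $a>0$ and $\bar u\in\mathbb R$, set

$$u(x,t)=\bar u+a\,v\Big(\frac{x-\bar ut}{aT},\frac tT\Big),\qquad \varepsilon=\frac{2\nu}{a^2T}.\tag{2.1}$$

Then $v$ solves (1.1) with final time $1$ and viscosity $\varepsilon/2$. All proofs use these normalized variables, and we write $u$ again for $v$. Integrals in $x$ of the difference of two solutions are divided by $a^2T$. The inequality $\|u(T)-\tilde u(T)\|_{L^2}^2\le e^{-\lambda a^2T/\nu}$ becomes

$$\|u(\cdot,1)-\tilde u(\cdot,1)\|_{L^2}\le c_0\,e^{-\lambda/\varepsilon},\qquad c_0=(a^3T)^{-1/2}.\tag{2.2}$$

Let $G_t(x)=(2\pi\varepsilon t)^{-1/2}e^{-x^2/(2\varepsilon t)}$. By [Ho50] and [Co51],

$$u=-\varepsilon\,\partial_x\log\theta,\qquad \theta(\cdot,t)=G_t*\theta^0,\qquad \theta^0=e^{-V/\varepsilon},\quad V'=u^0.\tag{2.3}$$

We call $\theta$ a *potential* of $u$. It is unique up to a positive factor. Since $G_t*e^{\pm y/\varepsilon}=e^{(\pm x+t/2)/\varepsilon}$, the normalized traveling wave has the potential $e^{t/(2\varepsilon)}\cosh(x/\varepsilon)$, and

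$$\big(G_1*e^{|\cdot|/\varepsilon}\big)(x)\le2e^{(|x|+1/2)/\varepsilon}.\tag{2.4}$$

For $\zeta=\xi+i\sigma$ we use the Fourier transform and its inversion formula in the form

$$\hat f(\zeta)=\int f(y)e^{-i\zeta y/\varepsilon}dy,\qquad f(y)=\frac{e^{-\sigma y/\varepsilon}}{2\pi\varepsilon}\int\hat f(\xi+i\sigma)e^{i\xi y/\varepsilon}d\xi.\tag{2.5}$$

In particular, $\hat G_t(\zeta)=e^{-t\zeta^2/(2\varepsilon)}$.

The letter $c$ denotes positive constants independent of $\varepsilon$. We say that $A_\varepsilon>0$ has *exponent* $\Lambda$ if $\varepsilon\log A_\varepsilon\to\Lambda$ as $\varepsilon\to0$.

### 2.2 A Dirichlet Problem in a Strip

For $\lambda\ge0$ let $g_\lambda(\xi)=(\xi^2/2-\lambda)_+$. Let $H_\lambda$ be the function of polynomial growth that is harmonic for $|\sigma|<1$, continuous for $|\sigma|\le1$, and equal to $g_\lambda(\xi)$ for $\sigma=\pm1$. The Poisson formula for the strip (see [Wi61]) gives

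$$H_\lambda(\xi+i\sigma)=(g_\lambda*p_\sigma)(\xi),\qquad p_\sigma(\xi)=\frac{\cos(\pi\sigma/2)\cosh(\pi\xi/2)}{\cosh\pi\xi+\cos\pi\sigma}.\tag{2.6}$$

Applying the same formula to the harmonic polynomials $1$ and $\xi^2+1-\sigma^2$, we find

$$\int p_\sigma\,d\xi=1,\qquad\int\xi^2p_\sigma\,d\xi=1-\sigma^2.\tag{2.7}$$

We define

$$h_\lambda(\sigma)=H_\lambda(i\sigma),\qquad \Theta_\lambda(y)=\max_{|\sigma|\le1}\big(\sigma y+h_\lambda(\sigma)\big).\tag{2.8}$$

**Lemma 1.** *The following properties hold.*

*(a) $H_\lambda$ is even in $\xi$ and in $\sigma$, and convex in $\xi$. Moreover, $|H_\lambda-H_\mu|\le|\lambda-\mu|$ and*
$$\max\{h_\lambda(\sigma),\ \xi^2/2-\lambda\}\le H_\lambda(\xi+i\sigma)\le(\xi^2+1-\sigma^2)/2.$$

*(b) $h_\lambda$ is concave, smooth and positive in $(-1,1)$, and it vanishes at $\pm1$. We have $h_\lambda(0)=\Omega(\lambda)$, and $-h_\lambda'(\sigma)\to L(\lambda)$ as $\sigma\to1$.*

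*(c) $\Theta_\lambda$ is even and $1$-Lipschitz, with $\Theta_\lambda(0)=\Omega(\lambda)$. It satisfies $\Theta_\lambda(y)>|y|$ for $|y|<L(\lambda)$, and $\Theta_\lambda(y)=|y|$ otherwise.*

*(d) $h_\lambda(\sigma)\le\Omega(\lambda)(1-\sigma^2)$.*

*Proof.* Part (a) follows from (2.6) and (2.7), because $g_\lambda$ is even and convex, $|g_\lambda-g_\mu|\le|\lambda-\mu|$, and $\xi^2/2-\lambda\le g_\lambda\le\xi^2/2$.

For (b), note that $h_\lambda''(\sigma)=-\partial_\xi^2H_\lambda(i\sigma)\le0$ and that $p_0(\xi)=1/(2\cosh(\pi\xi/2))$. If $\lambda>0$, then $g_\lambda$ vanishes near $0$. Dominated convergence and an integration by parts give

$$\lim_{\sigma\to1}\frac{h_\lambda(\sigma)}{1-\sigma}=\frac\pi2\int_{\sqrt{2\lambda}}^\infty\frac{\cosh(\pi\xi/2)}{\sinh^2(\pi\xi/2)}\,g_\lambda(\xi)\,d\xi=L(\lambda).$$

By concavity, this is also the limit of $-h_\lambda'$ and the supremum of $h_\lambda(\sigma)/(1-\sigma)$. For $\lambda=0$ we simply have $h_0=(1-\sigma^2)/2$.

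Part (c) follows from (b) and the identity $\Theta_\lambda(y)-y=\max_\sigma\big(h_\lambda(\sigma)-(1-\sigma)y\big)$.

To prove (d), observe that $g_\lambda(\xi)/\xi^2$ is nondecreasing in $|\xi|$, while

$$\frac{p_\sigma(\xi)}{p_0(\xi)}=\cos(\pi\sigma/2)\,\frac{\cosh\pi\xi+1}{\cosh\pi\xi+\cos\pi\sigma}$$

is nonincreasing in $|\xi|$. Chebyshev's integral inequality for the probability measure $\xi^2p_0\,d\xi$ gives $\int g_\lambda p_\sigma\le\big(\int g_\lambda p_0\big)\big(\int\xi^2p_\sigma\big)$, which is (d). $\square$

## 3 Backward Stability for Vanishing Viscosity

In this section we estimate the distance between two admissible data whose final states are exponentially close. Rapid oscillations of the datum are almost invisible at time $T$, so the distance must be a weak one. We use

$$\|f\|_*=\sup_{x\in\mathbb R}\Big|\int_{-\infty}^xf\Big|,$$

which induces the weak topology of $L^2$ on $\mathcal U_{ad}$. Define

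$$\omega_K(\nu,\lambda)=\sup\Big\{\|u^0-\tilde u^0\|_*:\ u^0,\tilde u^0\in\mathcal U_{ad},\ \ \|S^\nu_Tu^0-S^\nu_T\tilde u^0\|_{L^2}^2\le e^{-\lambda C^2T/\nu}\Big\}.$$

**Theorem 1.** *For every $\lambda>0$ and every bounded interval $K$,*

$$\limsup_{\nu\to0}\ \omega_K(\nu,\lambda)\le C^2T\,\Omega(\lambda).$$

The proof relies on a nonnegative test function that is well localized and has a backward heat evolution of controlled size.

### 3.1 A Family of Nonnegative Test Functions

Fix $0<\mu<\lambda$. For $b>1$ and $|\sigma|<b$, set

$$H_*(\zeta)=b^3H_\mu(\zeta/b),\qquad h_*(\sigma)=H_*(i\sigma).$$

Since $h_*(1)\to0$ as $b\to1$, we may take $b$ so close to $1$ that

$$\kappa:=\lambda-b^3\mu>h_*(1)>0.\tag{3.1}$$

By Lemma 1(a),

$$H_*(\xi+i\sigma)\ge\max\{h_*(\sigma),\ b\xi^2/2-b^3\mu\}.\tag{3.2}$$

Let $\Phi$ be holomorphic in $|\sigma|<b$, with $\operatorname{Re}\Phi=H_*$ and $\Phi(0)$ real. The symmetries of $H_*$ give $\Phi(-\zeta)=\Phi(\zeta)$ and $\Phi(\bar\zeta)=\overline{\Phi(\zeta)}$. We define $\chi$ and $\psi$, which depend on $\varepsilon$, by

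$$\hat\chi(\zeta)=e^{-\Phi(2\zeta)/(2\varepsilon)}\quad(|\sigma|<b/2),\qquad \psi=\chi^2.$$

By (3.2), $\hat\chi$ has Gaussian decay in $\xi$, uniformly in $\sigma$. Hence the inversion formula (2.5) gives the same function $\chi$ for all $|\sigma|<b/2$. As $\hat\chi$ is real and even on $\mathbb R$, so is $\chi$. Therefore $\psi\ge0$.

Parseval's formula gives, for $|\sigma|<b$,

$$\hat\psi(\zeta)=\frac1{4\pi\varepsilon}\int_{\mathbb R}\exp\Big(-\frac{\Phi(\zeta+\xi')+\Phi(\zeta-\xi')}{2\varepsilon}\Big)\,d\xi'.$$

Using (3.2) we obtain

$$|\hat\psi(\xi+i\sigma)|\le\varepsilon^{-1/2}\,e^{(b^3\mu-b\xi^2/2)/\varepsilon}.\tag{3.3}$$

For $\zeta=i\sigma$ the integrand equals $e^{-H_*(\xi'+i\sigma)/\varepsilon}$. Laplace's method and (3.2) then show that

$$\hat\psi(i\sigma)=\int\psi(y)e^{\sigma y/\varepsilon}dy\quad\text{has exponent }-h_*(\sigma),\qquad|\sigma|<b.\tag{3.4}$$

**Proposition 1.** *Let $\theta,\tilde\theta$ be potentials of two bounded solutions satisfying (2.2). Assume that*

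$$\tilde\theta^0(y)\le e^{|y|/\varepsilon},\qquad\theta(0,1)=\tilde\theta(0,1).$$

*Then, for $z\in\mathbb R$, $|s|<(b-1)/2$ and $\varepsilon<\varepsilon_0$,*

$$\Big|\int\psi(y)e^{sy/\varepsilon}\,(\theta^0-\tilde\theta^0)(y+z)\,dy\Big|\le c\,\varepsilon^{-2}e^{|z|}\,e^{(|z|-\kappa)/\varepsilon}.\tag{3.5}$$

*The constants $c$ and $\varepsilon_0$ depend only on $\lambda,\mu,b,c_0$.*

*Proof.* Let $\beta=(1+b)/2>1$, and define $\phi$ by $\hat\phi(\zeta)=\hat\psi(\zeta+is)\,e^{\zeta^2/(2\varepsilon)}$. By (3.3), for $|\sigma|\le\beta$,

$$|\hat\phi(\xi+i\sigma)|\le\varepsilon^{-1/2}\exp\frac{b^3\mu-(b-1)\xi^2/2-\sigma^2/2}{\varepsilon}.$$

Thus $\phi$ is well defined and $G_1*\phi=\psi\,e^{sy/\varepsilon}$. Formula (2.5) with $\sigma=\pm\beta$ yields

$$|\phi(x)|\le c\,\varepsilon^{-1}e^{(b^3\mu-1/2-\beta|x|)/\varepsilon}.\tag{3.6}$$

Let $\delta=c_0\varepsilon^{-1}e^{-\lambda/\varepsilon}$, which is less than $1$ for small $\varepsilon$. By (2.2), (2.3) and the normalization at $x=0$,

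$$\big|\log(\theta/\tilde\theta)(x,1)\big|\le\delta(1+|x|).$$

By convexity, $e^{\delta(1+|x|)}-1\le\delta e^{1+|x|}$. Together with (2.4) this gives

$$|\theta-\tilde\theta|(x,1)\le c\,\varepsilon^{-1}e^{|x|}\,e^{(|x|+1/2-\lambda)/\varepsilon}.\tag{3.7}$$

Assume also that $\varepsilon<(\beta-1)/2$. Then both $\theta(\cdot+z,1)$ and $\tilde\theta(\cdot+z,1)$ are integrable against $|\phi|$. By Fubini's theorem, the integral in (3.5) equals $\int\phi(x)(\theta-\tilde\theta)(x+z,1)\,dx$. The estimate follows from (3.6) and (3.7). $\square$

By (3.1) and (3.4), $\int\psi\,\tilde\theta^0\le\hat\psi(i)+\hat\psi(-i)\to0$. Taking $z=s=0$ in Proposition 1, we deduce that under its hypotheses

$$\int\psi\,\theta^0\,dy\le1\tag{3.8}$$

for all $\varepsilon$ below a threshold that does not depend on the two solutions.

We also need a standard step from the proof of the Gärtner–Ellis theorem [DeZe98].

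**Lemma 2.** *Let $\rho_\varepsilon\ge0$. Assume that $\int\rho_\varepsilon e^{sy/\varepsilon}dy$ has a finite exponent $\Lambda(s)$ for $s$ near $0$, and that $y_0=\Lambda'(0)$ exists. Then, for every $\eta>0$, the integral $\int_{|y-y_0|<\eta}\rho_\varepsilon\,dy$ has exponent $\Lambda(0)$.*

*Proof.* For $s>0$, the integral of $\rho_\varepsilon$ over $y\ge y_0+\eta$ is at most $e^{-s(y_0+\eta)/\varepsilon}\int\rho_\varepsilon e^{sy/\varepsilon}dy$. The exponent of this bound is $\Lambda(s)-s(y_0+\eta)$, which is less than $\Lambda(0)$ for small $s$. The region $y\le y_0-\eta$ is handled with $s<0$. $\square$

### 3.2 Proof of Theorem 1

We use (2.1) with $a=C$ and $\bar u=0$, so that $|u^0|,|\tilde u^0|\le1$ and (2.2) holds. Let $W=\varepsilon\log(\theta/\tilde\theta)$. We claim that

$$|W(y,0)-W(y,1)|\le h_*(0)+o(1),\tag{3.9}$$

uniformly in $y$ and in the data.

The claim is invariant under translations, under the exchange of the two solutions, and under multiplication of either potential by a constant. It therefore suffices to bound $W(0,0)$ from above when $\tilde\theta^0(0)=1$ and $W(0,1)=0$. In this case $\tilde\theta^0(y)\le e^{|y|/\varepsilon}$ and $\theta^0(y)\ge e^{(W(0,0)-|y|)/\varepsilon}$. By (3.8), for every $\eta>0$,

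$$e^{(W(0,0)-\eta)/\varepsilon}\int_{|y|<\eta}\psi\,dy\le1.$$

Since $h_*'(0)=0$, Lemma 2 and (3.4) show that the integral has exponent $-h_*(0)$. As $\psi$ does not depend on the data, this proves (3.9).

We now choose the potentials so that $\theta^0=\tilde\theta^0=1$ to the left of the rescaled interval $K$. Then

$$\|u^0-\tilde u^0\|_*=\sup_{y\in K}|W(y,0)|.$$

At the point $y_1=\inf K-2$ we have

$$|\theta(y_1,1)-1|\le\int_0^\infty G_1(2+y)\,e^{y/\varepsilon}dy\le e^{-2/\varepsilon},$$

and the same holds for $\tilde\theta$. Hence $W(y_1,1)\to0$. Since $\partial_xW=\tilde u-u$, (2.2) gives $W(\cdot,1)\to0$ uniformly on $K$ and uniformly in the data.

It follows that $\|u^0-\tilde u^0\|_*\le b^3\Omega(\mu)+o(1)$. We conclude by letting $b\to1$ and $\mu\to\lambda$, and returning to the original variables. $\square$

*Remark 1.* The support condition was not used in (3.9). For data in $\mathcal B$ with the same final accuracy, we obtain $|\int_I(u^0-\tilde u^0)|\le2C^2T\,\Omega(\lambda)+o(1)$ on every bounded interval $I$.

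## 4 Approximate Minimizers: The Traveling Wave Case

In this section the target is $u^d=w_\nu(\cdot,T)$, given by (1.3), and we assume

$$-C<u_+<u_-<C.\tag{4.1}$$

The wave does not have compact support, so we work in $\mathcal B$ and allow $J_\nu$ to be infinite. The weak-$*$ topology of $\mathcal B$ is compact and metrizable. The sets of approximate minimizers are

$$\mathcal M_{\nu,\lambda}=\{u^0\in\mathcal B:\ J_\nu(u^0)\le e^{-\lambda a^2T/\nu}\}.$$

**Definition 1.** *For $\lambda\ge0$, $\mathcal I_\lambda$ is the set of functions $u^0\in\mathcal B$ of the form $u^0(x)=\bar u+aV'\big(x/(aT)\big)$, where $V$ is Lipschitz continuous and*

$$V\ge-\Theta_\lambda\ \text{ in }\mathbb R,\qquad V(y)=-|y|\ \text{ for }|y|\ge L(\lambda).\tag{4.2}$$

The choice $V=-|y|$ gives the shock $w(\cdot,0)$. By Lemma 1(c), $V=-\Theta_\lambda$ gives a different element of $\mathcal I_\lambda$.

**Theorem 2.** *Assume (4.1) and let $\lambda>0$. Then $\mathcal M_{\nu,\lambda}$ converges to $\mathcal I_\lambda$ as $\nu\to0$, in the following sense.*

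*(i) If $\nu_n\to0$, $u^0_n\in\mathcal M_{\nu_n,\lambda}$ and $u^0_n\rightharpoonup u^0$ weakly-$*$, then $u^0\in\mathcal I_\lambda$.*

*(ii) For every $u^0\in\mathcal I_\lambda$ there are $u^0_\nu\in\mathcal M_{\nu,\lambda}$ such that $u^0_\nu\rightharpoonup u^0$ weakly-$*$ as $\nu\to0$.*

*Remark 2.* For $\lambda=0$ we have $\Theta_0(y)=(1+y^2)/2$ in $[-1,1]$. By [CoPe20], $\mathcal I_0$ is then the set of data in $\mathcal B$ whose entropy solution equals $w$ at time $T$. For $\lambda>0$, (4.2) has the form of the same characterization, with the flux $(\sigma^2-1)/2$ replaced on $[-1,1]$ by the flatter convex function $-h_\lambda(\sigma)$. The characteristic speeds $\pm1$ at the end states are replaced by $\pm L(\lambda)$.

*Remark 3.* The intersection of all the sets $\mathcal I_\lambda$ is $\{w(\cdot,0)\}$, and none of them is a singleton. Hence a criterion $J_\nu\le\delta_\nu$, with $\delta_\nu>0$, forces weak-$*$ convergence to the shock if and only if $\nu\log\delta_\nu\to-\infty$.

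In the normalized variables, the constraint $u^0\in\mathcal B$ reads $m\le u^0\le M$. Assumption (4.1) means that $m<-1$ and $M>1$.

### 4.1 Identification of the Limits

Here we prove (i). Take $\tilde\theta^0=\cosh(y/\varepsilon)$, and normalize the potential $\theta$ of $u^0_n$ by $\theta(0,1)=\tilde\theta(0,1)=e^{1/(2\varepsilon)}$. Proposition 1 then applies.

The functions $V_\varepsilon=-\varepsilon\log\theta^0$ are Lipschitz with constant $A=\max(-m,M)$. Thus $\theta(0,1)/\theta^0(0)$ lies between $\int G_1e^{-A|y|/\varepsilon}\ge e^{-A/\sqrt\varepsilon}$ and $\int G_1e^{A|y|/\varepsilon}\le2e^{A^2/(2\varepsilon)}$. This shows that $V_\varepsilon(0)$ is bounded. Along a subsequence, $V_\varepsilon\to V$ locally uniformly, with $V'=u^0$.

We must check (4.2). Let $Y(\sigma)=-h_*'(\sigma)$, which is continuous, odd and nondecreasing.

*a) The outer region.* Fix $z>0$. For small $|s|$,

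$$\int\psi(y)e^{sy/\varepsilon}\,\tilde\theta^0(y+z)\,dy=\tfrac12e^{z/\varepsilon}\hat\psi\big(i(s+1)\big)+\tfrac12e^{-z/\varepsilon}\hat\psi\big(i(s-1)\big).$$

By (3.4), the two terms have exponents $\Lambda(s)=z-h_*(1+s)$ and $-z-h_*(1-s)$. For $s$ near $0$, $\Lambda(s)$ is the larger one, and it also exceeds $z-\kappa$ by (3.1). In view of (3.5), the integral still has exponent $\Lambda(s)$ when $\tilde\theta^0$ is replaced by $\theta^0$.

Since $\Lambda'(0)=Y(1)$, Lemma 2 shows that

$$\int_{|y-Y(1)|<\eta}\psi(y)\,\theta^0(y+z)\,dy\qquad\text{and}\qquad\int_{|y-Y(1)|<\eta}\psi(y)\,\tilde\theta^0(y+z)\,dy$$

have the same exponent for every $\eta>0$. On the other hand, $\varepsilon\log(\tilde\theta^0/\theta^0)$ converges locally uniformly to the continuous function $V+|\cdot|$. As $\psi\ge0$, this function must vanish at $Y(1)+z$. The case $z<0$ is symmetric, and we obtain

$$V(y)=-|y|\qquad\text{for }|y|\ge Y(1).\tag{4.3}$$

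*b) The inner region.* Let $|\sigma|\le1$. By (3.8),

$$\int_{|y-Y(\sigma)|<\eta}\psi(y)e^{\sigma y/\varepsilon}\;e^{-(V_\varepsilon(y)+\sigma y)/\varepsilon}\,dy\le1.$$

By (3.4) and Lemma 2, the integral of $\psi e^{\sigma y/\varepsilon}$ over this interval has exponent $-h_*(\sigma)$. Letting $\varepsilon\to0$ and then $\eta\to0$, we find

$$-V(Y(\sigma))\le\sigma Y(\sigma)+h_*(\sigma).$$

The points $Y(\sigma)$ cover $[-Y(1),Y(1)]$. Together with (4.3), this gives

$$-V\le\Theta_\lambda+\max_{[-1,1]}|h_*-h_\lambda|\qquad\text{in }\mathbb R.\tag{4.4}$$

Finally, let $b\to1$ and then $\mu\to\lambda$. By Lemma 1, $h_*\to h_\lambda$ uniformly on $[-1,1]$, and $Y(1)=-b^2h_\mu'(1/b)\to L(\lambda)$. Thus (4.3) and (4.4) yield (4.2). $\square$

### 4.2 Cancellation of a Perturbation of the Potential

The key to (ii) is that a large perturbation of $\theta^0$ near the shock can be almost cancelled at the final time. This is done by a second perturbation, supported farther away, which is exponentially small relative to $\cosh(y/\varepsilon)$.

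**Proposition 2.** *Let $\lambda>0$, $0<\ell<\ell'<L(\lambda)$ and $d>0$. There are $R>\ell'$ and $\alpha>0$ such that the following holds for all small $\varepsilon$. If $q$ is measurable, supported in $[-\ell,\ell]$, and $|q|\le e^{(\Theta_\lambda-d)/\varepsilon}$, then there is a measurable function $r$, supported in $\{\ell'\le|y|\le R\}$, with*

$$|r(y)|\le e^{(|y|-\alpha)/\varepsilon},\qquad|G_1*(q+r)(x)|\le e^{(|x|+1/2-\lambda-\alpha)/\varepsilon}\qquad(x,y\in\mathbb R).\tag{4.5}$$

*Proof.* For $0<\tau<1$ we now set $\mu=\lambda/\tau^2$, $\gamma=1/\tau-1$ and

$$\Theta^\tau(y)=\tau\Theta_\mu(y/\tau)=\max_{|\sigma|\le1}\big(\sigma y+\tau h_\mu(\sigma)\big).$$

As $\tau\to1$, $\Theta^\tau\to\Theta_\lambda$ uniformly. We fix $\tau$ so close to $1$ that

$$\tau L(\mu)>\ell',\qquad\Theta_\lambda-d+\gamma\ell^2/2\le\Theta^\tau-d/2.\tag{4.6}$$

*a) A pointwise estimate.* For a real function $\varphi\in C_c(\mathbb R)$, $\varphi\ne0$, let $\Psi=G_\tau*\varphi$ and

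$$N(\varphi)=\int_{|y|>\ell'}|\Psi|e^{|y|/\varepsilon}dy+\int_{\mathbb R}|\varphi|\,e^{(|x|+\tau/2-\tau\mu)/\varepsilon}dx,\qquad\bar N=N(\varphi)+\int_{|y|\le\ell'}|\Psi|e^{|y|/\varepsilon}dy.$$

The entire function $\hat\Psi$ satisfies $|\hat\Psi|\le\bar N$ for $|\sigma|\le1$. On the lines $\sigma=\pm1$ we also have

$$|\hat\Psi|=|\hat\varphi|\,e^{\tau(1-\xi^2)/(2\varepsilon)}\le\bar N\,e^{-\tau(\xi^2/2-\mu)/\varepsilon}.$$

Hence the subharmonic function $\varepsilon\log(|\hat\Psi|/\bar N)+\tau H_\mu$ is nonpositive on the boundary of the strip, and it is at most $(\xi^2+1)/2$ inside. By the Phragmén–Lindelöf principle it is nonpositive in the whole strip.

By Lemma 1(a), $H_\mu(\xi+i\sigma)-h_\mu(\sigma)\ge(\xi^2/2-\mu-1/2)_+$. Therefore (2.5) gives

$$|\Psi(y)|\le c\,\varepsilon^{-1}\bar N\,e^{-(\sigma y+\tau h_\mu(\sigma))/\varepsilon}\qquad\text{for all }|\sigma|\le1.$$

Optimizing in $\sigma$, we obtain

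$$|\Psi(y)|\le c\,\varepsilon^{-1}\bar N\,e^{-\Theta^\tau(y)/\varepsilon}.\tag{4.7}$$

By (4.6) and Lemma 1(c), $\Theta^\tau(y)-|y|$ has a positive minimum on $[-\ell',\ell']$. Inserting (4.7) into the definition of $\bar N$, we find that $\bar N\le2N(\varphi)$ for small $\varepsilon$, uniformly in $\varphi$.

*b) Duality.* Let $E(y)=e^{-\gamma y^2/(2\varepsilon)}$ and $q_1=q/E$. By (4.6), $|q_1|\le e^{(\Theta^\tau-d/2)/\varepsilon}$. Step a) gives, for small $\varepsilon$,

$$\Big|\int q_1\Psi\,dy\Big|\le e^{-d/(4\varepsilon)}N(\varphi).$$

Now $N(\varphi)$ is the norm of the pair $(\Psi|_{\{|y|>\ell'\}},\varphi)$ in a product of two weighted $L^1$ spaces. By the Hahn–Banach theorem there are functions $r_1$ and $k$ such that

$$\int q_1\Psi\,dy=-\int r_1\Psi\,dy+\int k\varphi\,dx\qquad\text{for all }\varphi\in C_c(\mathbb R),$$

where $r_1=0$ on $[-\ell',\ell']$ and

$$|r_1(y)|\le e^{(|y|-d/4)/\varepsilon},\qquad|k(x)|\le e^{(|x|+\tau/2-\tau\mu)/\varepsilon}.$$

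By Fubini's theorem, $G_\tau*(q_1+r_1)=k$ almost everywhere. The left-hand side is continuous, so it satisfies the bound on $k$ everywhere.

*c) Localization.* Completing the square gives the identity behind the Appell transformation,

$$G_1(x-y)E(y)=\sqrt\tau\,e^{-\gamma\tau x^2/(2\varepsilon)}\,G_\tau(\tau x-y).$$

Since $Eq_1=q$ and $\tau\mu=\lambda/\tau$, it follows that

$$|G_1*(q+Er_1)(x)|\le|G_\tau*(q_1+r_1)(\tau x)|\le e^{(|x|+1/2-\lambda/\tau)/\varepsilon}.$$

Choose $R>\ell'$ with $\gamma R^2/2\ge\lambda/\tau$. Let $r=Er_1$ on $[-R,R]$ and $r=0$ elsewhere. By (2.4),

$$|G_1*(Er_1-r)(x)|\le2e^{(|x|+1/2-\lambda/\tau)/\varepsilon}.$$

Thus (4.5) holds for small $\varepsilon$, with any positive $\alpha<\min\{d/4,\ \lambda/\tau-\lambda\}$. $\square$

### 4.3 Construction of Approximate Minimizers

We now prove (ii). Let $V$ satisfy (4.2), with $m\le V'\le M$. For $0<s<1$ let $V_s(y)=sV(y/s)$. Since $V_s'\rightharpoonup V'$ as $s\to1$, a diagonal argument reduces the proof to approximating $V_s'$ for fixed $s$.

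*a) The initial potential.* Let $\ell=sL(\lambda)$ and fix $\ell'\in(\ell,L(\lambda))$. We have $V_s=-|y|$ for $|y|\ge\ell$. By (2.8),

$$\max\{-V_s(y),|y|\}\le s\Theta_\lambda(y/s)\le s\Theta_\lambda(y)+(1-s)|y|.$$

By Lemma 1(c), the right-hand side is at most $\Theta_\lambda(y)-d$ on $[-\ell,\ell]$, for some $d>0$. Define

$$\theta_*(y)=\begin{cases}\cosh(\ell/\varepsilon)\,e^{-(\ell+V_s(y))/\varepsilon},&|y|\le\ell,\\ \cosh(y/\varepsilon),&|y|>\ell.\end{cases}$$

This function is positive and locally Lipschitz, and

$$m\,\theta_*\le-\varepsilon\theta_*'\le M\,\theta_*.\tag{4.8}$$

Moreover, $q=\theta_*-\cosh(\cdot/\varepsilon)$ satisfies the hypotheses of Proposition 2. Let $r$, $R$ and $\alpha$ be given by that proposition.

Let $j\ge0$ be smooth, even and supported in $[-1,1]$, with $\int j(y)\cosh y\,dy=1$. Put $j_\varepsilon=\varepsilon^{-1}j(\cdot/\varepsilon)$. Convolution with $j_\varepsilon$ leaves $\cosh(\cdot/\varepsilon)$ unchanged. For any locally bounded $g$,

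$$|j_\varepsilon*g|(y)+\varepsilon\,|(j_\varepsilon*g)'|(y)\le c\sup_{|y'-y|\le\varepsilon}|g(y')|.\tag{4.9}$$

We set

$$f=j_\varepsilon*(q+r),\qquad\theta^0=\cosh(\cdot/\varepsilon)+f,\qquad u^0_\varepsilon=-\varepsilon(\log\theta^0)'.$$

*b) Admissibility.* For $|y|<\ell'-\varepsilon$ we have $\theta^0=j_\varepsilon*\theta_*$. This function is positive and inherits (4.8).

For $|y|>\ell+\varepsilon$ we have $\theta^0=\cosh(\cdot/\varepsilon)+j_\varepsilon*r$. By (4.5) and (4.9), in this region

$$\theta^0=\big(1+O(e^{-\alpha/\varepsilon})\big)\cosh(y/\varepsilon),\qquad u^0_\varepsilon=-\tanh(y/\varepsilon)+O(e^{-\alpha/\varepsilon}).$$

For small $\varepsilon$ the two regions cover $\mathbb R$. Since $m<-1$ and $M>1$, we conclude that $\theta^0>0$ and $m\le u^0_\varepsilon\le M$. The same two formulas for $\theta^0$ show that

$$-\varepsilon\log\theta^0\to V_s\quad\text{uniformly in }\mathbb R.\tag{4.10}$$

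In particular, $u^0_\varepsilon\rightharpoonup V_s'$ weakly-$*$.

*c) The final error.* Let $F=G_1*f$. The function $q+r$ is supported in $[-R,R]$ and bounded by $e^{(R+1/2)/\varepsilon}$. Hence

$$|G_1*(q+r)(x)|\le e^{(R+1/2-(|x|-R)^2/2)/\varepsilon}\qquad\text{for }|x|\ge R.$$

Combining this with (4.5) and (4.9), we find $R_1>R+1$, independent of $\varepsilon$, such that

$$|F|+\varepsilon|F'|\le c\,e^{-(\lambda+\alpha)/\varepsilon}\times\begin{cases}e^{(|x|+1/2)/\varepsilon},&|x|\le R_1,\\ e^{-|x|/\varepsilon},&|x|>R_1.\end{cases}\tag{4.11}$$

At time $t=1$, the potential $\tilde\theta$ of the traveling wave satisfies

$$\tilde\theta\ge1\ \text{ and }\ \varepsilon|\partial_x\tilde\theta|\le\tilde\theta\ \text{ in }\mathbb R,\qquad\tilde\theta\ge\tfrac14e^{(|x|+1/2)/\varepsilon}\ \text{ for }|x|\le R_1.\tag{4.12}$$

At that time $u-\tilde u=-\varepsilon\,\partial_x\log(1+F/\tilde\theta)$, and $|F|\le\tilde\theta/2$ for small $\varepsilon$. Thus $|u-\tilde u|\le2(|F|+\varepsilon|F'|)/\tilde\theta$. From (4.11) and (4.12) we get

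$$\|u(\cdot,1)-\tilde u(\cdot,1)\|_{L^2}\le c\,e^{-(\lambda+\alpha)/\varepsilon}.\tag{4.13}$$

Therefore (2.2) holds for small $\varepsilon$, and the proof of Theorem 2 is complete. $\square$

*Remark 4.* A positive mass $e^{\eta/\varepsilon}$ added to $\theta^0$ at the origin changes $\theta(0,1)$ by a relative amount with exponent $\eta-1/2$. This might suggest that the ambiguity disappears at $\lambda=1/2$. It persists for every $\lambda$ because of the corrector $r$, whose own effect on the initial datum is exponentially small.

## 5 Optimality and the Memory of a Viscous Shock

In this section we draw two consequences from the analysis of the traveling wave.

### 5.1 Optimality of the Stability Estimate

Viscous shocks of nearly maximal amplitude are a worst case for Theorem 1.

**Theorem 3.** *For every $\lambda>0$,*

$$\lim_{|K|\to\infty}\ \liminf_{\nu\to0}\ \omega_K(\nu,\lambda)=C^2T\,\Omega(\lambda).$$

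*Proof.* By Theorem 1, only the lower bound is needed. Take $\bar u=0$, $0<a<C$ and $0<s<1$. Let $\lambda_a=\lambda C^2/a^2$, so that $\lambda_aa^2T=\lambda C^2T$. We perform the construction of Section 4.3 with $\lambda_a$ in place of $\lambda$ and with $V=-\Theta_{\lambda_a}$.

Let $R_2=R_1+2$. We replace both $u^0_\varepsilon$ and the traveling wave datum by zero for $|y|>R_2$. The truncated data, denoted by $u^0$ and $\tilde u^0$, have the initial potentials

$$\tilde\theta^0(y)=\cosh\big(\min(|y|,R_2)/\varepsilon\big),\qquad\theta^0=\tilde\theta^0+f,$$

with the same $f$ as before.

The first two inequalities in (4.12) hold at $t=0$ and are preserved by convolution with $G_1$. The third also remains true. Indeed, $\tilde\theta$ is even, and for $0\le x\le R_1$,

$$\tilde\theta(x,1)\ge\frac12\int_{-R_2}^{R_2}G_1(x-y)e^{y/\varepsilon}dy=\frac12e^{(x+1/2)/\varepsilon}\int_{-R_2}^{R_2}G_1(y-x-1)\,dy,$$

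where the last integral tends to $1$ uniformly in $x$. Hence (4.13) holds for the truncated data, with $\lambda_a$ in place of $\lambda$. By (4.10),

$$\int_{-\infty}^0(u^0-\tilde u^0)\,dy=-\varepsilon\log\theta^0(0)\to V_s(0)=-s\,\Omega(\lambda_a).$$

We return to the original variables and use translation invariance. Whenever $|K|>2aTR_2$,

$$\liminf_{\nu\to0}\omega_K(\nu,\lambda)\ge s\,a^2T\,\Omega(\lambda C^2/a^2).$$

Letting $s\to1$ and $a\to C$ completes the proof. $\square$

*Remark 5.* By (1.5), the solution of $\Omega(\lambda)=\eta$ satisfies $\lambda\sim\frac2{\pi^2}\log^2(1/\eta)$ as $\eta\to0$. Take the limits $\nu\to0$, $|K|\to\infty$ and $\eta\to0$, in this order. The squared final error that guarantees $\|u^0-\tilde u^0\|_*\le\eta\,C^2T$ is then

$$\exp\Big(-\Big(\frac2{\pi^2}+o(1)\Big)\frac{C^2T}{\nu}\log^2\frac1\eta\Big).$$

### 5.2 The Time Back to Which a Viscous Shock Is Determined

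Although no finite $\lambda$ identifies the initial datum, every $\lambda>0$ identifies the limiting solution on a final time interval.

**Theorem 4.** *Consider the target (1.3) under assumption (4.1), and let $\lambda>0$ and $0<t\le T$. The following are equivalent:*

*(i) for every choice of $u^0_\nu\in\mathcal M_{\nu,\lambda}$, $S^\nu_tu^0_\nu\to w(\cdot,t)$ in $L^1_{loc}(\mathbb R)$ as $\nu\to0$;*

*(ii) $t\ge2\,\Omega(\lambda)\,T$.*

*Proof.* We use the normalized variables. Suppose that $u^0_\varepsilon\rightharpoonup V'$ weakly-$*$. Suitable primitives of $u^0_\varepsilon$ are then uniformly Lipschitz and converge locally uniformly to $V$. Laplace's method in (2.3) gives

$$-\varepsilon\log\theta(x,t)\to U(x)=\min_y\Big(V(y)+\frac{(x-y)^2}{2t}\Big).$$

The functions $x^2/(2t)+\varepsilon\log\theta(x,t)$ are convex, so their derivatives converge almost everywhere. Since the solutions are uniformly bounded, $u(\cdot,t)\to U'$ in $L^1_{loc}$. By Theorem 2 and compactness, (i) holds if and only if $U'=-\operatorname{sgn}x$ for every admissible $V$ satisfying (4.2).

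Assume that $t\ge2\Omega(\lambda)$. By Lemma 1(d), $h_\lambda(\sigma)\le t(1-\sigma^2)/2$. This implies $L(\lambda)\le t$ and, for all $x$ and $y$,

$$-V(y)\le\max_{|\sigma|\le1}\Big(\sigma y+\frac t2(1-\sigma^2)\Big)\le|x|+\frac t2+\frac{(x-y)^2}{2t}.$$

Hence $U(x)\ge-|x|-t/2$. For $x\ne0$, equality is attained at $y=x+t\operatorname{sgn}x$, where $V(y)=-|y|$. Thus (i) holds.

Assume now that $t<2\Omega(\lambda)$, and take $V=-\Theta_\lambda$. As $V$ is $1$-Lipschitz, the minimum defining $U(x)$ is attained in $|y-x|\le t$. Therefore $U(x)=-|x|-t/2$ for large $|x|$. But

$$U(0)\le V(0)=-\Omega(\lambda)<-t/2,$$

so $U'$ does not coincide with $-\operatorname{sgn}x$, and (i) fails. $\square$

*Remark 6.* For instance, $L(1/2)\approx0.44$ and $2\Omega(1/2)\approx0.55$. For the parameters $a=1/2$, $T=1$, $\nu=0.01$ of [CaPa10], the value $\lambda=1/2$ corresponds to $J_\nu\approx4\cdot10^{-6}$. These figures are only indicative, since our results are limits as $\nu\to0$ and we prove no rate of convergence.

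*Remark 7.* We have not determined the limit of $\omega_K(\nu,\lambda)$ for a fixed interval $K$. Nor have we determined the limit of $\mathcal M_{\nu,\lambda}$ when an end state equals $\pm C$. In that case the proof of Theorem 2(i) still applies, but step b) of Section 4.3 does not. All our proofs use the Hopf–Cole transformation and are specific to the quadratic flux.
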